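# Tight Exponents under SETH for Full-Support Stabilizer Overlaps, the Extent of Diagonal Unitaries, and Robustness of Magic

Claude

*Autonomous unpublished manuscript*

Hamaguchi, Hamada and Yoshioka compute the stabilizer extent by column generation. Their core subroutine maximizes the overlap of a vector with the $n$-qubit stabilizer states of full support in time $2^{n^2/2+\mathcal{O}(n)}$. We prove that the constant $1/2$ cannot be lowered unless the strong exponential time hypothesis (SETH) fails. Under SETH, $1/2$ is also the optimal constant for counting the violated dual constraints. At additive error $2^{-C_0n}$, for an absolute constant $C_0$, it is likewise optimal for the stabilizer extent of diagonal unitaries, the stabilizer fidelity of mixed states, membership in the stabilizer polytope, and Robustness of Magic. Unconditionally, we show that the branch cut in their search saves at most a factor $n^{\mathcal{O}(\log n)}$ in visited nodes on Haar random states. The bounds under SETH do not cover the fidelity or the extent of pure states.

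## 1 Introduction

The stabilizer extent [2] and Robustness of Magic (RoM) [3] are convex programs with one column for each element of the set $\mathcal{S}_n$ of stabilizer states. Column generation avoids storing these $2^{n^2/2+\mathcal{O}(n)}$ columns [1, 4], but every iteration still searches through them. In [1], this search is reduced to a maximization over quadratic phases and solved by depth-first search (DFS) at constant cost per candidate. Section 4 of [1] regards time of order $|\mathcal{S}_n|$ as the price of certifying optimality, without proving a lower bound. A meet-in-the-middle method running in time $|\mathcal{S}_n|^{1/2}$, for example, is not excluded there.

The closest earlier lower bound is due to Leone, Eisert and Oliviero [5]. They encode 3-SAT instances with order $n^2$ variables using graph states, and pass from witness validation to membership in the stabilizer polytope. Under a weak form of the exponential time hypothesis, this gives the bound $\exp(n^{2-o(1)})$ for mixed states. It does not determine the constant in the exponent, and it is compatible with an algorithm running in time $|\mathcal{S}_n|^{0.01}$.

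We determine this constant under the stronger hypothesis SETH [6] for the problems in Table 1. In particular, none of them can then be solved in time $|\mathcal{S}_n|^{0.99}$. The first is the problem solved by [1, Theorem 2]. The third is studied by Camillo et al. [7], who suggest adapting column generation to it.

Table 1: The problems of Theorem 1. Each can be solved in time $2^{n^2/2}$ times a polynomial in the input length. A dash means that we know of no earlier superexponential lower bound.

| problem | accuracy | earlier bound [5] | under SETH |
|---|---|---|---|
| (P1) maximal full-support overlap | relative $n^{-3}$ | – | $2^{(1/2-o(1))n^2}$ |
| (P2) number of violated columns | exact | – | $2^{(1/2-o(1))n^2}$ |
| (P3) extent of a diagonal unitary | $2^{-C_0n}$ | – | $2^{(1/2-o(1))n^2}$ |
| (P4) fidelity of a mixed state | $2^{-C_0n}$ | $\exp(n^{2-o(1)})$ | $2^{(1/2-o(1))n^2}$ |
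| (P5) stabilizer polytope membership | $2^{-C_0n}$ | $\exp(n^{2-o(1)})$ | $2^{(1/2-o(1))n^2}$ |
| (P6) RoM of a mixed state | $2^{-C_0n}$ | $\exp(n^{2-o(1)})$ | $2^{(1/2-o(1))n^2}$ |

Like [5], we store assignments in graph states and pass from optimization to membership. The new difficulty is that the constant $1/2$ requires almost every one of the $\binom n2$ possible edges to carry its own variable. An amplitude that reads $k$ disjoint edges also depends on the $2k(k-1)$ pairs between them, so we need these pairs to be known non-edges. There are many more clauses than variables, but only a small fraction of the pairs may be spent in this way. Theorem 2 shows that all clauses can share such a small set. Its host graph, a nearly complete graph on words with many induced matchings, is in the spirit of Alon, Moitra and Sudakov [8]. Here the induced matchings overlap and are prescribed by the formula.

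## 2 Preliminaries

Let $\mathcal{D}_n$ be the set of *quadratic phases*, that is, the vectors $\theta\in\mathbb{C}^{2^n}$ of the form

$$\theta(x)=(-1)^{x^\top Qx}\,i^{c^\top x}\qquad(x\in\{0,1\}^n),$$

where $Q\in\{0,1\}^{n\times n}$ is upper triangular, $c\in\{0,1\}^n$, and the exponents are evaluated in $\mathbb{Z}$. This is a group under entrywise multiplication. Up to global phases, its elements are the diagonals of the diagonal Clifford unitaries.

**Proposition 1** ([9, 10]). *Up to global phases, the stabilizer states are exactly the vectors $2^{-d/2}\sum_{x\in A}\theta(x)|x\rangle$, where $\theta\in\mathcal{D}_n$ and $A\subseteq\mathbb{F}_2^n$ is an affine subspace of dimension $d$.*

We have $|\mathcal{D}_n|=2^{n+n(n+1)/2}$ and $|\mathcal{S}_n|=2^n\prod_{j=1}^n(2^j+1)$. Thus more than 41% of the stabilizer states have full support. Write $\langle P,v\rangle:=\sum_xP_xv_x$, without conjugation, and define

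$$\mathrm{Ov}(P):=\max_{\theta\in\mathcal{D}_n}|\langle P,\theta\rangle|,\qquad \nu(v):=\min\Big\{\|a\|_1\;\Big|\;v=\sum_{\theta\in\mathcal{D}_n}a_\theta\theta\Big\}.\tag{1}$$

Computing $\mathrm{Ov}(P)$ is problem (6) of [1]. Clearly $|\langle P,v\rangle|\le\mathrm{Ov}(P)\,\nu(v)$.

The stabilizer extent $\xi(U)$ of a unitary is the minimum of $\|a\|_1^2$ over its expansions $U=\sum_ja_jU_j$ into Clifford unitaries [2, Definition 6]. If $U$ is diagonal with diagonal $u$, then [7, Theorem 1] states that

$$\xi(U)=\nu(u)^2.\tag{2}$$

The stabilizer polytope $\mathrm{STAB}_n$ is the convex hull of the projectors $|\phi\rangle\langle\phi|$ with $\phi\in\mathcal{S}_n$. The RoM $\mathcal{R}(\rho)$ is the least $\ell_1$-norm of a real expansion of $\rho$ into these projectors.

We need three elementary facts. The first is the argument of [1, Lemma 1].

**Lemma 1.**

- (a) *If $P$ is real, then $\mathrm{Ov}(P)$ is attained at a real $\theta$.*
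- (b) *If $g$ is a scalar multiple of a stabilizer state, then $\nu(g)\le\|g\|_\infty$.*
- (c) *Every $v$ satisfies $\nu(v)\le\|v\|_2$.*

*Proof.* (a) Since $i^p=i^{p\bmod 2}(-1)^{\binom p2}$, we can write $\theta(x)=\theta_+(x)\,i^{c^\top x\bmod 2}$ with a real $\theta_+\in\mathcal{D}_n$. Put $\theta_-(x):=\theta_+(x)(-1)^{c^\top x}$. If $\langle P,\theta\rangle=s+it$ with $s,t$ real, then $\langle P,\theta_\pm\rangle=s\pm t$. One of these has modulus $|s|+|t|\ge|s+it|$.

(b) The indicator of an affine subspace is an average of signed characters $\pm(-1)^{w^\top x}$. Apply Proposition 1.

(c) Expand $v$ into characters, and use the Cauchy–Schwarz inequality and Parseval's identity. □

SETH asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $\mathcal{O}(2^{(1-\varepsilon)N})$. We use two standard tools.

**Proposition 2** (Sparsification lemma [11]). *For all $k$ and $\gamma>0$ there is a constant $D_0$ with the following property. In deterministic time $2^{\gamma N}\mathrm{poly}(N)$, any $k$-CNF on $N$ variables can be written as a disjunction of at most $2^{\gamma N}$ $k$-CNFs on the same variables, each with at most $D_0N$ clauses.*

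**Proposition 3** ([12, Proposition 2.8], [13, Theorem 5]). *Let $K\subset\mathbb{R}^m$ be a compact convex set lying between the balls of known rational radii $r\le1\le R$ about the origin. Given $w\in\mathbb{Q}^m$ and a rational $\varepsilon\in(0,1)$, one can compute $\max_{v\in K}w^\top v$ within $\varepsilon\|w\|_2$ in deterministic time polynomial in $m,R,1/r,1/\varepsilon$ and the input length. The algorithm uses an oracle that accepts the rational points of $K$ and rejects those at distance more than $\beta$ from $K$. The rational number $\beta\in(0,1)$ depends only on $m,r,R,\varepsilon$, and $1/\beta\le\mathrm{poly}(m,R,1/r,1/\varepsilon)$.*

The references state the decision version of Proposition 3. The form above follows by binary search.

## 3 Lower Bounds for The Exact Calculation

Inputs are full arrays with rational real and imaginary parts, so their bit length $L$ is at least $2^n$. For a constant $C_0$, consider the following problems.

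- **(P1)** Given $P\in\mathbb{Z}^{2^n}$, compute $\mathrm{Ov}(P)$ within a factor $1\pm n^{-3}$.
- **(P2)** Given $y\in\mathbb{Q}^{2^n}$, count the $\phi\in\mathcal{S}_n$ with $|\langle\phi|y\rangle|>1$. This is the size of the set $\mathcal{C}'$ of [1, Algorithm 1] at the dual vector $y$.
- **(P3)** Given a diagonal unitary $U$, compute $\xi(U)$ within $2^{-C_0n}$.
- **(P4)** Given a density matrix $\rho$, compute $\max_{\phi\in\mathcal{S}_n}\langle\phi|\rho|\phi\rangle$ within $2^{-C_0n}$.
- **(P5)** Given a density matrix $\rho$, distinguish $\rho\in\mathrm{STAB}_n$ from $\rho$ having Frobenius distance at least $2^{-C_0n}$ from $\mathrm{STAB}_n$.
- **(P6)** Given a density matrix $\rho$, compute $\mathcal{R}(\rho)$ within $2^{-C_0n}$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. If one of (P1)–(P6) can be solved in time $2^{\alpha n^2}\mathrm{poly}(L)$, where $\alpha\ge0$, then $k$-SAT can be solved in time $\mathcal{O}(2^{(2\alpha+\varepsilon)N})$ for all $k$ and $\varepsilon>0$. Hence SETH implies $\alpha\ge1/2$. Each of the six problems can be solved with $\alpha=1/2$.*

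The following subsections give the ingredients, and Appendix C combines them. The reductions are deterministic. By the usual error reduction, the statement also holds with bounded-error randomized algorithms on both sides.

### 3.1 Core Construction: Packing a Formula

An *$n$-qubit packing* of a CNF is an injective map $e$ from its variables to the two-element subsets of $\{1,\dots,n\}$ such that, whenever distinct variables $u,v$ occur in a common clause,

- $e(u)$ and $e(v)$ are disjoint, and
- none of the four pairs joining $e(u)$ to $e(v)$ is in the image of $e$.

In other words, every clause becomes an induced matching of the image graph.

**Theorem 2.** *Fix $k,D\ge1$ and $\gamma>0$. Let $\Phi$ be a $k$-CNF with $N$ variables, each occurring in at most $D$ clauses, where $N$ is sufficiently large. In deterministic polynomial time one can find $n=\sqrt{2N}+\mathcal{O}(1)$, a set $X$ of at most $\gamma N$ variables, and a map $e$ on the other variables that is an $n$-qubit packing of every formula obtained from $\Phi$ by fixing $X$.*

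The proof is given in Appendix A.1. Algorithm 1 shows how the theorem is used. In the rest of this section, a *packed formula* is a $k$-CNF with $\mathcal{O}(n^2)$ clauses together with an $n$-qubit packing. The implied constants may depend on $k$ and $\gamma$. We assume that no clause contains a variable twice.

**Algorithm 1:** Reduction from $k$-SAT to packed formulas

> **Input:** a $k$-CNF on $N$ variables, and $\gamma>0$
>
> **Output:** whether it is satisfiable
>
> **for** each formula produced by Proposition 2 **do**
>
> &emsp;**for** each assignment to the variables in more than $D:=\lceil kD_0/\gamma\rceil$ clauses **do**
>
> &emsp;&emsp;$\Phi\leftarrow$ the restricted formula, keeping the fixed variables as unused ones
>
> &emsp;&emsp;$n,X,e\leftarrow$ the output of Theorem 2 for $\Phi$
>
> &emsp;&emsp;**for** each assignment to $X$ **do**
>
> &emsp;&emsp;&emsp;**if** the resulting packed formula is satisfiable **then return** true
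>
> **return** false

A packed formula can be expressed by linear equations on a quadratic phase. Let $\delta_x$ denote the standard basis vector indexed by $x$. Let $Z\subset\{0,1\}^n$ consist of the strings of weight one, and the strings of weight two whose support is not in the image of $e$. For a set $J$ of variables, let $x_J$ be the indicator string of $\bigcup_{v\in J}e(v)$. The *test vectors* are

$$t_x:=\delta_0-\delta_x\quad(x\in Z),\qquad t_C:=\sum_{J\subseteq I_C}(-1)^{\sum_{v\in J}w^C_v}\,\delta_{x_J}\quad(C\text{ a clause}).\tag{3}$$

Here $I_C$ is the set of variables of $C$, and $w^C\in\{0,1\}^{I_C}$ is the unique assignment that falsifies $C$. Let $Z_C$ be the set of strings in $Z$ whose support is contained in that of $x_{I_C}$.

**Lemma 2.** *Let $\theta\in\mathcal{D}_n$ have matrix $Q$, and put $z_v:=Q_{jl}$ for $e(v)=\{j<l\}$. If $\theta(x)=1$ for all $x\in Z_C$, then $\langle t_C,\theta\rangle$ equals $2^{|I_C|}$ when $z$ falsifies $C$, and $0$ otherwise. Consequently, a packed formula is satisfiable if and only if some $\theta\in\mathcal{D}_n$ has $\langle t,\theta\rangle=0$ for every test vector $t$.*

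*Proof.* Work on the support of $x_{I_C}$. The conditions of weight one give $c_j=Q_{jj}=0$. Those of weight two then give $Q_{jl}=0$ for the pairs outside the image of $e$. By the definition of a packing, the only other pairs in this support are the disjoint pairs $e(v)$ with $v\in I_C$. Hence $\theta(x_J)=(-1)^{\sum_{v\in J}z_v}$ for $J\subseteq I_C$, and

$$\langle t_C,\theta\rangle=\prod_{v\in I_C}\big(1+(-1)^{w^C_v+z_v}\big).$$

This proves the first claim. Since $\langle t_x,\theta\rangle=1-\theta(x)$, a phase that passes all tests yields a satisfying assignment. Conversely, given a satisfying assignment $z$, put $z_v$ in the entry $e(v)$ of $Q$ and set all other parameters to zero. □

### 3.2 Lower Bound for the Overlap

We combine the test vectors into a single objective. The weights ensure that a wrong value on $Z$ costs more than it can gain on the clauses.

**Theorem 3.** *From a packed formula one can compute, in time $2^{\mathcal{O}(n)}$, an odd integer $B=\mathcal{O}(n^2)$ and a vector $P\in\mathbb{Z}^{2^n}$ with $\|P\|_1\le2B$ such that $\mathrm{Ov}(P)=B$ if the formula is satisfiable, and $\mathrm{Ov}(P)\le B-1$ otherwise.*

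The proof is given in Appendix A.2. Since $P$ is real and has only $\mathcal{O}(n^2)$ nonzero entries, neither property lowers the exponent of (P1). The oddness of $B$ lets us isolate the states of full support in (P2).

### 3.3 Stabilizer Extent of Diagonal Unitaries

The norms in (1) are dual, so Proposition 3 transfers hardness from $\mathrm{Ov}$ to $\nu$. However, an algorithm for (P3) evaluates $\nu$ only on vectors whose entries have modulus one. We therefore find an almost exact copy of the real unit ball of $\nu$ among the directions tangent to the unitaries at the identity. This takes few additional qubits.

For $h\ge3$, define $\chi\in\mathcal{D}_{2h+1}$ by

$$\chi(y):=(-1)^{y_1y_2+y_3y_4+\dots+y_{2h-1}y_{2h}+y_{2h+1}}.$$

With $\mathbf{1}$ the all-ones vector and $\eta>0$, define the compact convex set

$$K_\eta:=\big\{v\in\mathbb{R}^{2^n}\;\big|\;\nu(\mathbf{1}+i\eta\,v\otimes\chi)\le1+\eta\big\}.\tag{4}$$

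**Theorem 4.** *For all $h\ge3$, $\eta>0$ and real $P$,*

$$\mathrm{Ov}(P)\le\max_{v\in K_\eta}\langle P,v\rangle\le\frac{\mathrm{Ov}(P)}{1-2^{2-h}}.$$

The proof is given in Appendix B. The gap in Theorem 3 survives with $h=\mathcal{O}(\log n)$. For small $\eta$, the vector in (4) is close to the diagonal of a unitary.

### 3.4 For the case $\rho$ is Mixed

For mixed states the objective is quadratic in the amplitudes. This allows us to exclude the stabilizer states of smaller support. Define

$$H:=|0\rangle\langle0|-\sum_t|t\rangle\langle t|,\tag{5}$$

where $t$ runs over the test vectors (3).

**Theorem 5.** *The maximum of $\langle\phi|H|\phi\rangle$ over $\mathcal{S}_n$ is $2^{-n}$ if the packed formula is satisfiable, and at most $0$ otherwise.*

*Proof.* Write $\phi$ as in Proposition 1. Each $g_t:=2^{d/2}\langle t|\phi\rangle$ is a Gaussian integer, and

$$2^d\langle\phi|H|\phi\rangle=\mathbb{1}[0\in A]-\sum_t|g_t|^2.$$

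This is positive exactly when $0\in A$ and all $g_t$ vanish, in which case it equals $1$. The tests $t_x$ of weight one then put every unit vector in $A$, so $d=n$. Lemma 2 completes the proof. □

## 4 Limit of the Branch Cut

We next show, without any complexity assumption, that the branch cut of [1, Appendix A.3] does not change the exponent on typical pure states. Let $F(\psi):=\max_{\phi\in\mathcal{S}_n}|\langle\phi|\psi\rangle|^2$.

In the full-support part of the DFS, a node of height $d$ holds a vector $P\in\mathbb{C}^{2^d}$. The root has height $n$ and holds $2^{-n/2}\overline{\psi}$. A node of height $d\ge1$ has $2^{d+1}$ children, which hold the vectors

$$P'_x=P_{2x}+(-1)^{Q_{00}+Q_0^\top x}\,i^{c_0}P_{2x+1}\tag{6}$$

for $Q_{00},c_0\in\{0,1\}$ and $Q_0\in\{0,1\}^{d-1}$. A node is cut only if the bound

$$\mathrm{UB}(P):=\max_{\omega\in\{\pm1,\pm i\}^{2^d}}|\langle P,\omega\rangle|$$

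is at most the best overlap known, and hence at most $\sqrt{F(\psi)}$.

**Theorem 6.** *For a Haar random $\psi$, with probability $1-2^{-\Omega(n^2)}$, this DFS visits at least $|\mathcal{S}_n|/2^{(2+o(1))\log_2^2n}$ nodes, even if $F(\psi)$ is known in advance.*

The proof is given in Appendix D.

## 5 Discussion

Under SETH, the leading exponent of [1, Theorem 2] is optimal. So is that of enumeration for RoM and for the extent of diagonal unitaries at exponentially small error. Savings of $2^{o(n^2)}$ remain possible and can matter greatly for $n\approx10$. Coarser approximations are also not excluded.

Our reduction applies to certificates as well. A nondeterministic algorithm that certifies $\mathrm{Ov}(P)\le B-1$ in time $2^{\alpha n^2}\mathrm{poly}(L)$ with $\alpha<1/2$ could be inserted into Algorithm 1. This would refute the nondeterministic SETH of [14].

We have not proved such a lower bound for the fidelity or the extent of a pure state. For the vector $P$ of Theorem 3, all full-support overlaps are at most $2^{-n/2}B$, whereas some computational basis state has overlap at least $1$. The penalties in (5) remove these competitors, and we know no substitute for them in an objective of rank one. Whether SETH forces the exponent $1/2$ for pure states is left open.

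## References

[1] H. Hamaguchi, K. Hamada, and N. Yoshioka. "Stabilizer Extent Calculation by Column Generation". Manuscript, whose numbering we follow. A later version, with N. Marumo, is "Faster Computation of Nonstabilizerness", arXiv:2406.16673.

[2] S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset, and M. Howard. "Simulation of quantum circuits by low-rank stabilizer decompositions". Quantum **3**, 181 (2019).

[3] M. Howard and E. Campbell. "Application of a resource theory for magic states to fault-tolerant quantum computing". Physical Review Letters **118**, 090501 (2017).

[4] H. Hamaguchi, K. Hamada, and N. Yoshioka. "Handbook for Quantifying Robustness of Magic". arXiv:2311.01362.

[5] L. Leone, J. Eisert, and S. F. E. Oliviero. "The unbearable hardness of deciding about magic" (2026). arXiv:2602.22330.

[6] R. Impagliazzo and R. Paturi. "On the complexity of $k$-SAT". Journal of Computer and System Sciences **62**, 367–375 (2001).

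[7] G. Camillo, F. C. R. Peres, M. Heinrich, and J. Bermejo-Vega. "Symmetry-Accelerated Classical Simulation of Clifford-Dominated Circuits". arXiv:2510.18977.

[8] N. Alon, A. Moitra, and B. Sudakov. "Nearly complete graphs decomposable into large induced matchings and their applications". Proceedings of STOC (2012).

[9] J. Dehaene and B. De Moor. "Clifford group, stabilizer states, and linear and quadratic operations over GF(2)". Physical Review A **68**, 042318 (2003).

[10] M. Van den Nest. "Classical simulation of quantum computation, the Gottesman-Knill theorem, and slightly beyond". Quantum Inf. Comput. **10**, 258–271 (2010).

[11] R. Impagliazzo, R. Paturi, and F. Zane. "Which problems have strongly exponential complexity?". Journal of Computer and System Sciences **63**, 512–530 (2001).

[12] Y.-K. Liu. "The Complexity of the Consistency and $N$-representability Problems for Quantum States". PhD thesis, University of California, San Diego (2007).

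[13] S. Gharibian. "Strong NP-Hardness of the Quantum Separability Problem". Quantum Inf. Comput. **10**, 343–360 (2010). arXiv:0810.4507.

[14] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. "Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility". Proceedings of ITCS (2016).

[15] M. Grötschel, L. Lovász, and A. Schrijver. "Geometric Algorithms and Combinatorial Optimization". Springer (1988).

## A From Formulas to Overlaps

### A.1 Construction of the Packing

**Theorem 2.** *Fix $k,D\ge1$ and $\gamma>0$. Let $\Phi$ be a $k$-CNF with $N$ variables, each occurring in at most $D$ clauses, where $N$ is sufficiently large. In deterministic polynomial time one can find $n=\sqrt{2N}+\mathcal{O}(1)$, a set $X$ of at most $\gamma N$ variables, and a map $e$ on the other variables that is an $n$-qubit packing of every formula obtained from $\Phi$ by fixing $X$.*

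*Proof.* Write $u\sim v$ if $u\ne v$ occur in a common clause. Every variable has at most $\Delta:=kD$ such neighbors. Put $m:=4\Delta$ and $q:=\lceil2m/\gamma\rceil$. A *label* is a word in $\{1,\dots,q\}^m$. Two labels *collide* if they agree in at least one coordinate.

We first give each variable $v$ an ordered pair of labels $\tau(v)=(\lambda(v,0),\lambda(v,1))$, called its *type*, such that

- (i) if $u\sim v$, then each label of $u$ collides with each label of $v$;
- (ii) each type is used by at most $\overline N:=Nq^{-2m}+\sqrt{(\Delta+1)N}$ variables.

Consider the graph on the pairs $(v,a)$, $a\in\{0,1\}$, in which $(u,a)$ and $(v,a')$ are adjacent whenever $u\sim v$. Its degree is at most $2\Delta$, so a greedy algorithm properly colors its edges with $m$ colors. If an edge has color $j$, tie together the $j$-th coordinates of the labels at its two ends. Each coordinate is tied to at most one other. Give an independent uniform symbol to every tied pair and to every untied coordinate. Property (i) holds for every outcome.

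No two coordinates belonging to the same variable are tied, so $\tau(v)$ is uniform among the $q^{2m}$ types. If $u\ne v$ and $u\not\sim v$, then $\tau(u)$ and $\tau(v)$ are independent. Let $N_\tau$ be the number of variables of type $\tau$. Expanding the variances into covariances gives

$$\mathbb{E}\sum_\tau\big(N_\tau-Nq^{-2m}\big)^2\le\sum_{u=v\text{ or }u\sim v}\Pr[\tau(u)=\tau(v)]\le(\Delta+1)N.$$

The random variable on the left is a sum of $\mathcal{O}(N^2)$ terms, each depending on at most $4m$ symbols. Its conditional expectations can therefore be computed in polynomial time. Fix the symbols one at a time without increasing the conditional expectation. The final value is at most $(\Delta+1)N$, which gives (ii).

Let $X$ be the set of variables whose two labels collide with each other. At most $mq^{2m-1}$ types have this property, so

$$|X|\le mq^{2m-1}\overline N\le\gamma N/2+\mathcal{O}(\sqrt N)\le\gamma N.$$

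Let $s$ be the least positive integer with $s^2\ge2\overline N$, and give each label its own block of $s$ qubits. The number of qubits is $n=q^ms=\sqrt{2N}+\mathcal{O}(1)$.

If two labels $\lambda,\lambda'$ do not collide, they are distinct, and $s^2$ pairs of qubits join their blocks. At most $2\overline N\le s^2$ variables have type $(\lambda,\lambda')$ or $(\lambda',\lambda)$, so we can assign distinct such pairs to them. This defines an injective map $e$ outside $X$. Every pair in its image joins two blocks whose labels do not collide.

Now let $u\sim v$ lie outside $X$. If $e(u)$ and $e(v)$ shared a qubit, then $\lambda(u,a)=\lambda(v,a')$ for some $a,a'$. By (i), this label collides with $\lambda(v,1-a')$, contradicting $v\notin X$. Thus $e(u)$ and $e(v)$ are disjoint. By (i) again, each of the four pairs between them joins blocks with colliding labels, so it is not in the image. Fixing $X$ only removes clauses and literals, which preserves both conditions. □

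### A.2 Construction of the Vector $P$

**Theorem 3.** *From a packed formula one can compute, in time $2^{\mathcal{O}(n)}$, an odd integer $B=\mathcal{O}(n^2)$ and a vector $P\in\mathbb{Z}^{2^n}$ with $\|P\|_1\le2B$ such that $\mathrm{Ov}(P)=B$ if the formula is satisfiable, and $\mathrm{Ov}(P)\le B-1$ otherwise.*

*Proof.* For $x\in Z$, let $m_x$ be the number of clauses $C$ with $x\in Z_C$. Put

$$E:=\sum_Ct_C+\sum_{x\in Z}(1+2^km_x)\,t_x.$$

We have $\|t_C\|_1\le2^k$, $|Z|\le n^2$ and $|Z_C|\le2k+\binom{2k}2$. There are $\mathcal{O}(n^2)$ clauses, so $\|E\|_1=\mathcal{O}(n^2)$. Let $B$ be the least odd integer with $B\ge\|E\|_1$, and put $P:=B\delta_0-E$.

By Lemma 1(a), it suffices to consider real $\theta$. Let $W:=\{x\in Z\mid\theta(x)=-1\}$. At most $\sum_{x\in W}m_x$ clauses have $Z_C\cap W\ne\emptyset$, and each of them satisfies $\langle t_C,\theta\rangle\ge-2^k$. All other clauses contribute nonnegatively by Lemma 2. Therefore

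$$\langle E,\theta\rangle\ge\sum_{x\in W}\big(2(1+2^km_x)-2^km_x\big)\ge2|W|.$$

If $W$ is empty, then $\langle E,\theta\rangle$ is the sum of $2^{|I_C|}$ over the clauses falsified by the assignment $z$ of Lemma 2.

Thus $\langle E,\theta\rangle$ is always an integer in $[0,B]$, and it vanishes for some real $\theta$ exactly when the formula is satisfiable. Since $\langle P,\theta\rangle=B-\langle E,\theta\rangle$, the theorem follows. □

## B The proof of Theorem 4

For $\theta\in\mathcal{D}_n$, define the matrix $M_\theta:=Q+Q^\top+\mathrm{diag}(c)$ over $\mathbb{F}_2$. The identity $i^{a\oplus a'}=i^ai^{a'}(-1)^{aa'}$ for bits gives

$$\theta(x\oplus u)=\theta(x)\,\theta(u)\,(-1)^{u^\top M_\theta x}.$$

In particular, $M_{\theta\theta'}=M_\theta+M_{\theta'}$, and $M_\theta=0$ exactly when $\theta$ is a character. We also obtain the standard estimate

$$|\mathbb{E}_x\theta(x)|^2=\mathbb{E}_u\,\theta(u)\,\mathbb{E}_x(-1)^{u^\top M_\theta x}\le2^{-\operatorname{rank}M_\theta}.\tag{7}$$

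Nontrivial characters have mean zero, so $|\mathbb{E}_x\theta(x)|\le2^{-1/2}$ for every $\theta\ne\mathbf{1}$.

**Theorem 4.** *For all $h\ge3$, $\eta>0$ and real $P$,*

$$\mathrm{Ov}(P)\le\max_{v\in K_\eta}\langle P,v\rangle\le\frac{\mathrm{Ov}(P)}{1-2^{2-h}}.$$

*Proof.* Since $\nu(v\otimes\chi)\le\nu(v)$, the set $K_\eta$ contains every real $v$ with $\nu(v)\le1$. It therefore contains $\pm\theta$ for every real $\theta\in\mathcal{D}_n$, and Lemma 1(a) gives the first inequality.

For the second, scale $P$ so that $\mathrm{Ov}(P)=1$. Put $\ell:=2h+1$, $\zeta:=2^{2-h}$, and

$$Y:=2^{-n-\ell}\,\mathbf{1}-i(1-\zeta)\,2^{-\ell}\,P\otimes\chi.$$

As $\chi$ has mean zero and entries $\pm1$,

$$\langle Y,\mathbf{1}+i\eta\,v\otimes\chi\rangle=1+(1-\zeta)\,\eta\,\langle P,v\rangle.$$

It suffices to show $\mathrm{Ov}(Y)\le1$, because the left side is then at most $1+\eta$ for $v\in K_\eta$.

Fix $\theta\in\mathcal{D}_{n+\ell}$, and put

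$$a:=|\mathbb{E}_{x,y}\theta(x,y)|,\qquad g(x):=\mathbb{E}_y\,\chi(y)\theta(x,y),\qquad a':=\|g\|_\infty\le1.$$

Up to a scalar, $g$ arises by projecting the last $\ell$ qubits of a stabilizer state onto a stabilizer state. It is therefore a multiple, possibly zero, of a stabilizer state. By Lemma 1(b), $|\langle P,g\rangle|\le a'$, and so

$$|\langle Y,\theta\rangle|\le a+(1-\zeta)a'.\tag{8}$$

Let $\theta_0:=\theta(0,\cdot)\in\mathcal{D}_\ell$. For each $x$, the function $\theta(x,\cdot)$ is $\theta_0$ times a character and a constant of modulus one. Applying (7) in the variable $y$ gives

$$a\le2^{-\operatorname{rank}(M_{\theta_0})/2},\qquad a'\le2^{-\operatorname{rank}(M_{\theta_0}+M_\chi)/2}.$$

The matrix $M_\chi$ has rank $2h$, so subadditivity of the rank yields $aa'\le2^{-h}$. There are three cases.

- If $\theta=\mathbf{1}$, then $a=1$ and $a'=0$.
- If $a\le\zeta$, then $a+(1-\zeta)a'\le1$.
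- Otherwise $\zeta<a\le2^{-1/2}$, and $a'\le2^{-h}/\zeta=1/4$.

In every case the right side of (8) is at most $1$. □

## C The proof of Theorem 1

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. If one of (P1)–(P6) can be solved in time $2^{\alpha n^2}\mathrm{poly}(L)$, where $\alpha\ge0$, then $k$-SAT can be solved in time $\mathcal{O}(2^{(2\alpha+\varepsilon)N})$ for all $k$ and $\varepsilon>0$. Hence SETH implies $\alpha\ge1/2$. Each of the six problems can be solved with $\alpha=1/2$.*

*Proof.* Fix $k$ and $\gamma$, and let $N$ be large. In Algorithm 1, at most $kD_0N/D\le\gamma N$ variables occur in more than $D$ clauses. The algorithm thus examines at most $2^{3\gamma N}$ packed formulas, each with $n^2=2N+\mathcal{O}(\sqrt N)$.

We show below that, with an oracle for any one of the six problems, a packed formula can be decided in time $2^{\mathcal{O}(n)}$ using queries on at most $n+\mathcal{O}(\log n)$ qubits. The total time is then

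$$2^{3\gamma N}\cdot2^{\alpha n^2+\mathcal{O}(n\log n)}=2^{(2\alpha+3\gamma)N+o(N)},$$

and any $\gamma<\varepsilon/3$ suffices. The constants that depend on $k$ and $\gamma$ affect only how large $n$ must be. The exponents in the required precisions are absolute, so a single $C_0$ works.

**(P1).** Since $B=\mathcal{O}(n^2)$, relative error $n^{-3}$ separates the two cases of Theorem 3.

**(P2).** Take $P$ and $B$ from Theorem 3. If the support of $\phi$ has dimension $d$, then $2^n|\langle\phi|P\rangle|^2=2^{n-d}|g|^2$ for a Gaussian integer $g$. This is an integer, and it is even if $d<n$. As $B$ is odd, it equals $B^2$ for some $\phi\in\mathcal{S}_n$ exactly when the formula is satisfiable. Choose positive rationals $\lambda_1,\lambda_2$ of bit length $\mathcal{O}(n)$ with

$$B^2-1<2^n/\lambda_1^2<B^2<2^n/\lambda_2^2<B^2+1.$$

The counts for $y=\lambda_1P$ and $y=\lambda_2P$ differ if and only if such a $\phi$ exists.

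**(P3).** Take $P$ and $B$ from Theorem 3, and put $h:=\lceil\log_2(16B)\rceil$, so that $2^{2-h}\le1/(4B)$. By Theorem 4, $\max_{v\in K_\eta}\langle P,v\rangle$ is at least $B$ if the formula is satisfiable, and at most $B-1/2$ otherwise.

The set $K_\eta$ contains the Euclidean unit ball by Lemma 1(c). Theorem 4, applied to $\pm\delta_x$, shows that $K_\eta\subseteq[-2,2]^{2^n}$. We apply Proposition 3 with $r=1$, $R=2^{n+1}$ and accuracy $2^{-n}$, which suffices because $\|P\|_2\le2B$. The resulting $\beta\ge2^{-\mathcal{O}(n)}$ does not depend on $\eta$, so we may set

$$\eta:=\frac{\beta}{2^{n+3}R}.$$

It remains to implement the membership oracle. Reject any query $v$ outside $[-2,2]^{2^n}$. For the other queries, consider the convex function $f(v):=\nu(\mathbf{1}+i\eta\,v\otimes\chi)-1$, which has $f(0)=0$. If $v\in K_\eta$, then $f(v)\le\eta$. If $v$ is farther than $\beta$ from $K_\eta$, then $(1-\beta/R)v\notin K_\eta$. Convexity then gives $(1-\beta/R)f(v)>\eta$, and hence $f(v)>\eta+\eta\beta/R$.

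Let $U_v$ be the diagonal unitary on $n+2h+1\le2n$ qubits with the Gaussian rational entries

$$\frac{1+i\eta\,v_x\chi(y)/2}{1-i\eta\,v_x\chi(y)/2}.$$

Each entry differs from $1+i\eta\,v_x\chi(y)$ by at most $2\eta^2$. By (2) and Lemma 1(c),

$$\big|\sqrt{\xi(U_v)}-1-f(v)\big|\le2^{n+1}\eta^2=\frac{\eta\beta}{4R}.$$

Thus $\sqrt{\xi(U_v)}$ is at most $1+\eta+\eta\beta/(4R)$ in the first case, and exceeds $1+\eta+3\eta\beta/(4R)$ in the second. The squares of these thresholds differ by at least $\eta\beta/R\ge2^{-\mathcal{O}(n)}$. One call to (P3) therefore answers the query.

**(P4).** Let $\kappa:=\sum_t\|t\|_2^2=\mathcal{O}(n^2)$. Then $H+\kappa I$ is positive semidefinite, with trace $1+\kappa(2^n-1)\le\kappa2^n$. Let $\rho$ be its normalization. By Theorem 5, the two cases for $\max_\phi\langle\phi|\rho|\phi\rangle$ are separated by a known interval of length at least $4^{-n}/\kappa$.

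**(P5) and (P6).** Represent a Hermitian matrix $\rho$ of trace one by the vector $(\operatorname{tr}\rho W)_W$, where $W$ runs over the $4^n-1$ nonidentity Pauli operators. This multiplies Frobenius distances by $2^{n/2}$. Let $K$ be the image of $\mathrm{STAB}_n$. Each $(I\pm W)/2^n$ is a mixture of stabilizer states, so $K$ contains all signed unit vectors, and hence the ball of radius $2^{-n}$. It lies in the ball of radius $2^n$.

In these coordinates, $\operatorname{tr}H\rho$ is a rational affine function whose linear part has norm at most $\|H\|_F\le1+\kappa$. By Theorem 5, Proposition 3 with accuracy $4^{-n}$ decides satisfiability, with some $\beta\ge2^{-\mathcal{O}(n)}$.

To answer a membership query, first test exactly whether the corresponding $\rho$ is positive semidefinite, and reject if it is not. Otherwise, we must distinguish $\rho\in\mathrm{STAB}_n$ from Frobenius distance greater than $2^{-n/2}\beta$. An oracle for (P5) does this directly.

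For (P6), split an optimal expansion into its positive and negative parts:

$$\rho=(1+s)\sigma-s\sigma',\qquad\sigma,\sigma'\in\mathrm{STAB}_n,\qquad\mathcal{R}(\rho)=1+2s.$$

Then $\|\rho-\sigma\|_F\le2s=\mathcal{R}(\rho)-1$. The two cases therefore give $\mathcal{R}(\rho)=1$ and $\mathcal{R}(\rho)>1+2^{-n/2}\beta$, respectively.

**Upper bounds.** Since $L\ge2^n$, enumerating $\mathcal{S}_n$ takes time $2^{n^2/2}\mathrm{poly}(L)$. This solves (P1), (P2) and (P4). By duality, $\sqrt{\xi(U)}$ and $\mathcal{R}(\rho)$ are maxima of real linear functions over

$$\{P\mid\mathrm{Ov}(P)\le1\}\qquad\text{and}\qquad\{V=V^\dagger\mid|\langle\phi|V|\phi\rangle|\le1\text{ for all }\phi\in\mathcal{S}_n\},$$

respectively. These sets have dimension $2^{\mathcal{O}(n)}$ and lie between balls of radii $2^{-\mathcal{O}(n)}$ and $2^{\mathcal{O}(n)}$. Enumeration provides a separation oracle, so the ellipsoid method [15] reaches any precision $2^{-\mathcal{O}(n)}$ with $\mathrm{poly}(L)$ enumerations. This solves (P3) and (P6), and the inequality above reduces (P5) to computing $\mathcal{R}(\rho)$. □

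## D The proof of Theorem 6

**Theorem 6.** *For a Haar random $\psi$, with probability $1-2^{-\Omega(n^2)}$, the DFS of Section 4 visits at least $|\mathcal{S}_n|/2^{(2+o(1))\log_2^2n}$ nodes, even if $F(\psi)$ is known in advance.*

*Proof.* The cutting rule is invariant under scaling. We may therefore replace $\psi$ by a vector of independent centered complex Gaussians of variance one. Each overlap exceeds $n$ with probability $e^{-n^2}$. By a union bound, all overlaps are at most $n$ with probability $1-2^{-\Omega(n^2)}$.

Let $d_0$ be the least integer with $2^{d_0}>32n^2$, and fix a node of height $d\ge d_0$ in the uncut tree. By (6), its entries are independent complex Gaussians of variance $2^{-d}$. Each has modulus at least $2^{-d/2}/2$ with probability $e^{-1/4}>3/4$. By Hoeffding's inequality, at least half of them do, except with probability $e^{-2^d/8}\le e^{-4n^2}$. The tree has at most $2|\mathcal{D}_n|$ nodes, so this holds at all such nodes with probability $1-2^{-\Omega(n^2)}$.

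A suitable power of $i$ rotates any entry to within angle $\pi/4$ of the positive real axis. At all these nodes we thus have

$$\mathrm{UB}(P)\ge\frac{\|P\|_1}{\sqrt2}\ge\frac{2^{d/2}}{4\sqrt2}>n,$$

and none of them is cut. Hence the DFS visits all $|\mathcal{D}_n|/|\mathcal{D}_{d_0}|$ nodes of height $d_0$. The theorem follows from $|\mathcal{D}_n|\ge0.41|\mathcal{S}_n|$ and $d_0=2\log_2n+\mathcal{O}(1)$. □
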